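\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[parfill]{parskip}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Optimal Curricula for Parity Targets\\ with Mislabeled Sparse Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
One preliminary stage of sparse inputs makes parities easy to learn, even under random label noise. We ask which curriculum is best when an adversary mislabels a fraction $\eta$ of the sparse inputs. For parities of degree at most $k\le d^{0.99}$ on $d$ bits, and $\frac1{2L+2}<\eta<\frac1{2L}$, the smallest statistical query cost over all curricula based on Hamming weight is $d^{\Theta(k^{1/(L+1)})}$. It is attained, also in running time, by $L$ stages of geometrically increasing weight, and fewer stages do not attain it. Polynomial cost is possible exactly when $\eta=O(1/\log k)$. We also determine the cost of every order of presentation of the stages: if each is visited once, any order other than easy-to-hard at least squares the exponent. Up to a logarithmic factor in the exponent, the lower bound over curricula extends to all algorithms, by a reduction from learning parity with noise.
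\end{abstract}

\section{Introduction}
A course of study usually has many levels, each somewhat harder than the last. One reason is that a student leaves every level with a few misconceptions, which the next level can correct as long as it is not too far ahead. Curriculum learning~\cite{BLCW09} brings such progressions to machine learning, and experiments suggest that it is especially useful when some labels are wrong~\cite{WDN21}.

The theory for parity targets has so far needed no such progression. Abbe, Cornacchia and Lotfi~\cite{ACL23} consider data in which a small fraction $\rho$ of the inputs are \emph{sparse}, having few $-1$ bits, and the others are \emph{dense}, that is, uniform. They prove that a network trained first on the sparse inputs learns a parity in fewer steps than one trained on the unordered data. A single sparse stage reveals the whole support. They suggest several stages of increasing Hamming weight as a possible route to more complicated targets.

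This strategy places all its trust in a very small part of the dataset. Suppose that some of that part is mislabeled. \emph{How much of the advantage survives, and how should the Hamming weights of the easy examples then be chosen?} This paper answers both questions. Many stages turn out to be necessary already for parities, and the fraction of wrong labels determines how many.

The intuition is that each stage sees only one scale. Consider inputs whose bits are $-1$ with probability $p$. A group of far fewer than $1/p$ relevant coordinates rarely affects the label, so the adversary can hide it cheaply. A group of $t\gg1/p$ unknown relevant coordinates contains about $pt$ negative bits, and after a slight corruption it is as hard to find as a parity of degree $pt$ on dense inputs. We show that these are the only obstacles. A stage with fewer than half of its labels wrong reduces the number of misidentified coordinates from $t$ to $O(1/p)$, in time $d^{O(pt)}$. Adding stages shortens the jumps between them. It also makes each stage smaller, and a stage holding at most a fraction $2\eta$ of the easy examples can be erased. The best curriculum uses as many stages as this constraint allows.

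\subsection{Related Literature}
The closest works are~\cite{ACL23} and Medvedev et al.~\cite{MAC26}. The latter show that one sparse distribution mixed with the uniform one makes parities of every degree learnable in polynomial time under \emph{random} label noise. They argue that the benefit comes from the training distribution and not from the order. Their framework includes adversarial labels, but their parity theorems concern random noise. Biased inputs were used earlier for parities and juntas in~\cite{AR07,AM08,CM23,CMM25}. Cornacchia and Mossel~\cite{CM23} also show that curricula with boundedly many product distributions fail on ``Hamming mixtures'', which follow different parities at different weights. Our adversary uses a similar device, under a budget. A curriculum of increasing Hamming weight is tested in~\cite{ABLR23}, a doubling curriculum for compositional tasks is analyzed in~\cite{WNB25}, and a two-stage curriculum for noisy halfspaces appears in~\cite{MMV26}. We know of no earlier work that determines the best curriculum for parities with adversarial labels.

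With adversarial labels, parities can be learned in time $2^{O(d/\log d)}$ under any input distribution~\cite{BKW03,FGKP09,KMV08}. For degree $k$ and uniform inputs, the known algorithms take time $d^{\Theta(k)}$~\cite{FGKP09,Val15}. Our curricula reduce these bounds to $\exp(O(d^{1/(L+1)}\log d))$ and $d^{O(k^{1/(L+1)})}$. Membership queries allow polynomial time~\cite{GL89}, but our learner sees only random examples.

Several of our tools are borrowed. The positive result combines the low-degree algorithm~\cite{LMN93} with the direct product decoder of Impagliazzo, Jaiswal, Kabanets and Wigderson~\cite{IJKW10}. Lemma~\ref{lem:decode} is their argument, adapted to sets of random size. Passing from a biased measure to direct products by random restrictions is familiar from linearity testing~\cite{BKM23}. Our gradient method is a bit-flipping decoder, in the spirit of Spielman's error-reduction codes~\cite{Spi96}. The lower bounds follow the principle that a target close to a resilient function is hard to learn agnostically~\cite{DFT15}. Reductions from dense to sparse noisy equations, for random noise and a single sparsity, are given in~\cite{BBTV25}.

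\section{Setting and Informal Contributions}
The target is $\chi_S(x)=\prod_{j\in S}x_j$ on $\{\pm1\}^d$, where $|S|\le k$ and $2\le k\le d$. The Hamming weight $H(x)$ counts the $-1$ bits of $x$. Under $\cD_\mu$ the bits are independent with mean $\mu$, and we call $p=(1-\mu)/2$ the \emph{flip probability}. Inputs come from
\[
\rho\,\cQ+(1-\rho)\,\cD_u,\qquad \cD_u=\cD_0,
\]
where $\cQ$ is \emph{exchangeable}, meaning that $\cQ(x)$ depends only on $H(x)$. We call $\cQ$ the \emph{curriculum} and its samples \emph{easy}. It \emph{has $L$ stages} if it is a mixture of $L$ distributions $\cD_\mu$. The setting of~\cite{ACL23} has one stage. We assume that every example is tagged with its component, so $\rho$ affects only the waiting time for an easy example. Running times count arithmetic operations.

\begin{definition}[Corruption]
An \emph{adaptive adversary of rate $\eta$} sees the target and the dataset. It then changes at most a fraction $\eta$ of the easy labels and at most $1/5$ of the dense labels. An \emph{oblivious adversary of rate $\eta$} labels each example independently, by a randomized rule that depends on the target, the input and the tag. The label is wrong with probability at most $\eta$ under $\cQ$ and at most $1/5$ under $\cD_u$.
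\end{definition}

Our algorithms tolerate adaptive adversaries, and our lower bounds use only oblivious ones. The dense examples alone determine $S$, so the difficulty is computational.

\begin{definition}[Cost]
A statistical query (SQ)~\cite{Kea98} names a component and a function $h(x,y)\in[-1,1]$, and returns the mean of $h$ on that component up to a given tolerance. The \emph{cost} of $\cQ$ at rate $\eta$ is the least $N$ for which some algorithm, using at most $N$ queries of tolerance $1/N$, reaches accuracy $2/3$ on $\cD_u$ with probability at least $2/3$, for every target and every oblivious adversary of rate $\eta$.
\end{definition}

\paragraph{Informal Description of the Curriculum.}
Let $\kappa=k^{1/(L+1)}$. The \emph{geometric curriculum} gives equal weight to $L$ stages with flip probabilities
\begin{equation}\label{eq:stages}
p_l=\frac{\kappa^l}{2k},\qquad l=1,\dots,L.
\end{equation}
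The same formula gives $p_{L+1}=1/2$, so we regard the dense inputs as stage $L+1$. The learner keeps an estimate of $S$ and corrects it once per stage.

\paragraph{Informal Description of the Positive and Negative Results.}
In the next two statements $L$ and $\eta$ are fixed, $k$ is large and $k\le d^{0.99}$.

\begin{theorem}[Theorem~\ref{thm:pos}, Informal]
If $\eta<\frac1{2L}$, the target can be recovered from the geometric curriculum with $L$ stages in time $d^{O(k^{1/(L+1)})}$.
\end{theorem}

\begin{theorem}[Theorem~\ref{thm:neg}, Informal]
If $\eta>\frac1{2L+2}$, every curriculum has cost $d^{\Omega(k^{1/(L+1)})}$. For curricula with at most $L$ stages, this holds at every rate $\eta>0$.
\end{theorem}

\paragraph{Conclusion of Results.}
The optimal cost is a staircase in $\eta$.
\begin{center}
\begin{tabular}{lll}
\toprule
Corruption rate & Stages used & Optimal cost\\
\midrule
$1/4<\eta<1/2$ & $1$ & $d^{\Theta(k^{1/2})}$\\
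$1/6<\eta<1/4$ & $2$ & $d^{\Theta(k^{1/3})}$\\
$1/(2L+2)<\eta<1/(2L)$ & $L$ & $d^{\Theta(k^{1/(L+1)})}$\\
$\eta=O(1/\log k)$ & $\Theta(\log k)$ & $d^{O(1)}$\\
\bottomrule
\end{tabular}
\end{center}
For $k=d$, the optimal cost in the third row is $\exp(d^{1/(L+1)+o(1)})$. Theorem~\ref{thm:lpn} extends the negative result beyond statistical queries, and Theorem~\ref{thm:order} shows that the order of the stages matters.

\section{Positive Results for Multi-Stage Curricula}
\paragraph{The Algorithm.}
Let $\epsilon=1-2\eta L>0$. Even if the adversary spends its whole budget on one stage, the labels of that stage keep correlation at least $\epsilon$ with the target. Set
\begin{equation}\label{eq:param}
\alpha=\epsilon^2/8,\qquad \Lambda=\log(4/\alpha),\qquad \lambda=20\Lambda\kappa,\qquad D=\lceil6\lambda+2\log_2(4/\epsilon)\rceil .
\end{equation}
Within a stage $\cD_\mu$, we write $\hE$ for the average over its examples, and $\phi_U(x)=\prod_{j\in U}(x_j-\mu)/\sqrt{1-\mu^2}$ for its orthonormal basis. A \emph{run} starts from $S_0=\emptyset$ and does the following for $l=1,\dots,L$.
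\begin{enumerate}
\item Form the residual labels $y'=y\,\chi_{S_{l-1}}(x)$ on stage $l$, and the polynomial $g=\sum_{|U|\le D}\hE[y'\phi_U]\,\phi_U$.
\item Decode $g$ into a set $\hat R$ (Lemmas~\ref{lem:oracle} and~\ref{lem:decode}), and put $S_l=S_{l-1}\triangle\hat R$.
\end{enumerate}
The algorithm performs $\lceil5(4/\alpha)^L\rceil$ independent runs on the same data. Among the sets that differ from some $S_L$ in at most $2\lambda$ elements, it returns the one whose parity best fits the dense labels.

\paragraph{Main Theorem.} The guarantee is the following.
\begin{theorem}[Main Positive Result]\label{thm:pos}
Let $1\le L\le\log_2k$ and $\epsilon=1-2\eta L>0$. Take $m$ examples from each stage of~\eqref{eq:stages} and $m$ dense examples. For a suitable $m$, the algorithm returns $S$ with probability at least $0.99$ against every adaptive adversary of rate $\eta$. Both $m$ and the running time are at most
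\[
d^{\,C\,k^{1/(L+1)}\log(2/\epsilon)},
\]
where $C$ is an absolute constant. The cost of the geometric curriculum obeys the same bound.
\end{theorem}

\paragraph{Proof Outline.}
Let $R=S\triangle S_{l-1}$ be the set of current mistakes. On stage $l$, the parity $\chi_R$ is close to a polynomial of degree $O(p_l|R|)$, although $|R|$ may be much larger. Hence $g$ is correlated with $\chi_R$, whichever labels were changed. Since $g$ is explicit, we can restrict it to a random set $I$ of density $2p_l$. Sampling a Fourier coefficient of the restriction reveals $R\cap I$ with probability at least $\alpha$. These unreliable partial views can be assembled into a set that differs from $R$ in $O(\Lambda/p_l)$ places. The proof is in Appendix~\ref{app:pos}.

\paragraph{Gradient Descent.}
At rates of order $1/\log k$, one gradient step per stage suffices. Consider the product unit $\NN(x;w)=\prod_j(1-w_j+w_jx_j)$, with $w\in[0,1]^d$ and loss $1-y\NN(x;w)$. A \emph{sign step} subtracts from $w$ the coordinatewise sign of the batch gradient, with $\sgn 0=0$, and projects back onto $[0,1]^d$.

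\begin{theorem}[Gradient Descent]\label{thm:gd}
Let $L=\lceil\log_2k\rceil+1$. Let stage $l\in\{1,\dots,L\}$ have flip probability $2^{l-L}/16$ and contain $m\ge Ck\log d$ examples, for a large absolute constant $C$. Start from $w=0$ and take one sign step on each stage, in increasing order. With probability at least $0.99$, the resulting unit equals $\chi_S$, for every adaptive adversary of rate $1/(100L)$.
\end{theorem}

Each step halves the bound on the number of mistakes, as shown in Appendix~\ref{app:gd}.

\section{Negative Results for Arbitrary Curricula}
Fix $L\ge1$ and a slack $\beta\in(0,1/2]$. For $J\ge1$ define
\begin{equation}\label{eq:r}
M=\lfloor k^{1/(L+1)}\rfloor,\qquad z_J=2\lceil8\log(12J/\beta)\rceil,\qquad r_J=\Big\lfloor\frac{\beta M}{8z_J}\Big\rfloor .
\end{equation}
For fixed $\beta$ and large $M$, we have $r_1=\Theta(M)$ and $r_M=\Theta(M/\log M)$.

\begin{theorem}[Main Negative Result]\label{thm:neg}
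Let $\cQ$ be exchangeable, and assume that
\begin{enumerate}
\item[(i)] $\eta\ge(\frac12+\beta)/(L+1)$, or
\item[(ii)] $\cQ$ has at most $L$ stages and $\eta\ge\beta$.
\end{enumerate}
Then the cost of $\cQ$ at rate $\eta$ is at least $\frac13(3d/k)^{r_1/4}$. This holds even if all dense labels are correct.
\end{theorem}

The proof, in Appendix~\ref{app:neg}, finds a scale of Hamming weights on which $\cQ$ has little mass, and chooses the degree of the target to match it. Below that scale the adversary reports $+1$, which is usually right. At that scale it tosses coins. Above it, it changes only the few labels that carry low-degree information.

\begin{corollary}\label{cor:main}
Let $k\to\infty$.
\begin{enumerate}
\item[(a)] Fix $\frac1{2L+2}<\eta<\frac1{2L}$ and let $k\le d^{0.99}$. The least cost of a curriculum is $d^{\Theta(k^{1/(L+1)})}$. For $1\le L'<L$, the least cost with $L'$ stages is $d^{\Theta(k^{1/(L'+1)})}$.
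\item[(b)] For any $k\le d$, some curriculum has cost $d^{O(1)}$ if and only if $\eta=O(1/\log k)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) combines Theorems~\ref{thm:pos} and~\ref{thm:neg}. For (b), if $\eta=O(1/\log k)$, apply Theorem~\ref{thm:pos} with $L=\lfloor\min\{1/(4\eta),\log_2k\}\rfloor$. Then $\epsilon\ge1/2$ and $\kappa=O(1)$. Conversely, we may lower $k$ so that $k\le d^{0.99}$, which changes $\log k$ by a bounded factor. Case (i) with $\beta=1/2$ and $L+1=\lceil1/\eta\rceil$ shows that the cost is superpolynomial unless $k^{\eta/2}$ is bounded.
\end{proof}

The bound also applies to the noisy-SGD algorithm of~\cite{AS20,ACL23}. At each step, this algorithm averages gradients clipped to $[-A,A]$ over a fresh batch of size $B$, and adds independent noise, uniform on $[-\tau,\tau]$, to every coordinate.

\begin{corollary}\label{cor:sgd}
Assume (i) or (ii), and let $\gamma=(k/(3d))^{r_1/2}$. Train any network with $P$ parameters for $T$ steps of noisy-SGD. Each batch comes from any component, restricted to any set of Hamming weights, and these choices may depend on the past iterates. For some target and some oblivious adversary of rate $\eta$, the expected accuracy on $\cD_u$ is at most $\frac12+\gamma+\frac{TPA}{\tau}(\gamma+B^{-1/2})$.
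\end{corollary}

\begin{remark}
The theory in~\cite{ACL23} takes $\cQ=\cD_\mu$ with $\mu\in(0,1)$ constant. For this curriculum and $k\le d^{0.99}$, every constant $\eta>0$ restores the full cost $d^{\Omega(k)}$ (see the end of Appendix~\ref{app:neg}). The changed labels are only a fraction $\rho\eta$ of the dataset.
\end{remark}

\paragraph{Beyond Statistical Queries.}
With correct dense labels, Gaussian elimination finds $S$. Once they carry a little random noise, we can address all algorithms, including SGD without gradient noise.

\begin{theorem}[Reduction from Noisy Parity]\label{thm:lpn}
Let $\nu\in(0,1/5)$ and $r=r_M\ge1$. Assume (i) or (ii) with $\eta-\nu$ in place of $\eta$. Suppose that an algorithm finds $S$ in time $T$ with probability $2/3$ against all oblivious adversaries of rate $\eta$. Then parities of degree at most $r$ on $\lfloor dr/k\rfloor$ uniform bits, with independent label noise $\nu$, can be recovered with probability $2/3$ in time $T\cdot\mathrm{poly}(d)$. The reduction uses a sampler for $\cQ$ and one integer $b\le k$ that depends on $\cQ$.
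\end{theorem}

For $k=d$ and fixed $L,\beta,\nu$, this is the usual problem of learning parity with noise in dimension $r=d^{1/(L+1)-o(1)}$. If that problem needs time $\exp(r^{1-o(1)})$, as all known algorithms do, then the exponent $1/(L+1)$ is optimal among all algorithms. The proof is in Appendix~\ref{app:lpn}.

\section{The Order of the Stages}
We return to the geometric curriculum. A \emph{schedule} is a sequence $\sigma$ with entries in $\{1,\dots,L+1\}$ that contains $L+1$. An algorithm follows $\sigma$ if it works in phases and queries only stage $\sigma_i$ during phase $i$. It may remember everything from earlier phases. The \emph{stride} of $\sigma$ is
\[
\Delta(\sigma)=\min\ \max_{1\le i\le s}\,(l_i-l_{i-1}),
\]
where $l_0=0$ and the minimum is over subsequences $l_1<\dots<l_s=L+1$ of $\sigma$.

\begin{theorem}[Cost of a Schedule]\label{thm:order}
Fix $L$ and $0<\eta<\frac1{2L}$. Let $k$ be large enough and $k\le d^{0.99}$. For every schedule $\sigma$, the cost of the geometric curriculum for algorithms that follow $\sigma$ is
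\[
d^{\,\Theta\left(k^{\Delta(\sigma)/(L+1)}\right)} .
\]
\end{theorem}

If every stage is visited once, only the increasing order has stride $1$. Presenting the easy stages in reverse, followed by the dense inputs, gives stride $\lceil(L+1)/2\rceil$, which is no better than a single stage. The proof is in Appendix~\ref{app:order}.

\begin{remark}
A schedule that cycles through all stages many times has stride $1$. The theorem therefore does not rule out long training on shuffled data. It says that the stages must be \emph{used} in increasing order, however they are supplied.
\end{remark}

\section{Conclusion}
We determined the best Hamming-weight curriculum for parities when some easy examples are mislabeled. A geometric progression of weights is optimal, the corruption rate fixes the number of stages, and the stages have to be used in order. The restriction to Hamming weight is essential, since the rows of a generator matrix of an efficiently list-decodable linear code allow polynomial time at every fixed $\eta<1/2$.

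Our main algorithm is not gradient descent, and Theorem~\ref{thm:gd} uses a product unit. We do not know whether a fully connected ReLU network trained by SGD reaches the same corruption rates. We also leave open the boundary rates $\eta=1/(2L)$, and a factor $\log d$ in the exponent when $k$ is close to $d$.

\appendix
\section{Proof of Theorem~\ref{thm:pos}}\label{app:pos}
We first analyze one stage $\cD_\mu$, with flip probability $p\in[\frac1{2d},\frac12]$. Norms and inner products refer to $\cD_\mu$. We write $f^{\le D}$ and $f^{>D}$ for the parts of $f$ of degree at most $D$ and above $D$ in the basis $(\phi_U)$. The lemmas hold for any $\lambda\ge1$, with $\alpha,\Lambda,D$ as in~\eqref{eq:param}.

\subsection{From Examples to a Polynomial}
Since $x_j=\mu+\sqrt{1-\mu^2}\,\phi_{\{j\}}$, the squared norm of $\chi_R$ is distributed over the degrees as a binomial variable $X$ with parameters $|R|$ and $1-\mu^2\le4p$. If $p|R|\le\lambda$, then
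\begin{equation}\label{eq:tail}
\|\chi_R^{>D}\|^2\le2^{-D}\,\E\,2^X\le2^{-D}e^{4\lambda}\le\epsilon^2/16 .
\end{equation}

\begin{lemma}\label{lem:poly}
For some $m=d^{O(D)}$, the following holds with probability at least $1-10^{-3}/d$ over the $m$ inputs. For every $R$ with $p|R|\le\lambda$, and all labels $y'\in\{\pm1\}^m$ with $\hE[y'\chi_R]\ge\epsilon$, the polynomial $g=\sum_{|U|\le D}\hE[y'\phi_U]\phi_U$ satisfies
\begin{equation}\label{eq:g}
\|g\|^2\le2,\qquad\langle g,\chi_R\rangle\ge\epsilon/2 .
\end{equation}
\end{lemma}
\begin{proof}
There are at most $(d+1)^D$ basis functions of degree at most $D$, each bounded by $(2d)^{D/2}$. Hence every $\chi_R^{>D}=\chi_R-\chi_R^{\le D}$ is bounded by $d^{O(D)}$. Also $1/\epsilon\le2^D$. By Hoeffding's inequality, \eqref{eq:tail} and a union bound over at most $2^d$ sets $R$, two events hold with the stated probability:
\begin{itemize}
\item every entry of the matrix $(\hE[\phi_U\phi_V])_{|U|,|V|\le D}$ is within $(d+1)^{-D}$ of the corresponding entry of the identity;
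\item $\hE|\chi_R^{>D}|\le\epsilon/2$ whenever $p|R|\le\lambda$.
\end{itemize}
Neither event involves the labels. For $h$ of degree at most $D$, the first gives $\hE[h^2]\le2\|h\|^2$, and by construction $\langle g,h\rangle=\hE[y'h]$. Taking $h=g$ yields $\|g\|^2\le\sqrt2\,\|g\|$. Taking $h=\chi_R^{\le D}$ yields $\langle g,\chi_R\rangle\ge\hE[y'\chi_R]-\hE|\chi_R^{>D}|\ge\epsilon/2$.
\end{proof}

\subsection{From a Polynomial to a Set}
Let $I\subseteq[d]$ contain each coordinate independently with probability $2p$.

\begin{lemma}\label{lem:oracle}
Given $g$ of degree at most $D$, there is a randomized procedure $\cO$, running in time $d^{O(D)}$ and returning $\cO(I)\subseteq I$, such that $\pr(\cO(I)=R\cap I)\ge\alpha$ whenever~\eqref{eq:g} holds.
\end{lemma}
\begin{proof}
Set the coordinates outside $I$ to $+1$ and expand the restriction of $g$ as $\sum_{U\subseteq I}c_I(U)\chi_U$. Let $n_I=\sum_Uc_I(U)^2$. Return $U$ with probability $c_I(U)^2/n_I$, or return $\emptyset$ if $n_I=0$.

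An input that is uniform on $I$ and $+1$ elsewhere has law $\cD_\mu$. Therefore $\E\,n_I=\|g\|^2$ and $\E\,c_I(R\cap I)=\langle g,\chi_R\rangle$. By Cauchy--Schwarz, with $0/0=0$, the success probability is at least
\[
\E\,\frac{c_I(R\cap I)^2}{n_I}\ge\frac{\langle g,\chi_R\rangle^2}{\|g\|^2}\ge\frac{\epsilon^2}8 .\qedhere
\]
\end{proof}

\begin{lemma}[after~\cite{IJKW10}]\label{lem:decode}
With $O((\alpha p)^{-2}\log d)$ calls to such a procedure, one can compute a set $\hat R$ that satisfies $|\hat R\triangle R|\le20\Lambda/p$ with probability at least $\alpha/4$.
\end{lemma}
\begin{proof}
Split $I$ into $I_0$ and $I_1$ by independent fair coins. Given $I_0$, every other coordinate lies in $I_1$ independently with probability $p'=p/(1-p)\ge p$.

The decoder draws $(I_0,I_1)$ once and records $V=\cO(I)\cap I_0$. Keeping $I_0$ fixed, it repeatedly redraws $I_1$ and $U=\cO(I_0\cup I_1)$, and retains the draws with $U\cap I_0=V$. On $I_0$ it outputs $V$. It includes a coordinate $j\notin I_0$ if $j\in U$ in a majority of the retained draws with $j\in I_1$.

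For one draw, let $F=U\triangle(R\cap I)$ be its set of errors and let $\cE$ be the event $F\cap I_0=\emptyset$. Then $\pr(\cE)\ge\alpha$. The procedure does not see the split, so $\pr(\cE\mid I,U)=2^{-|F|}$. It follows that $\E[2^{|F|}\mid\cE]=1/\pr(\cE)\le1/\alpha$. Conditionally on $\cE$ in the first draw, each of the inequalities
\[
\pr(\cE\mid I_0)\ge\alpha/4,\qquad \E[2^{|F|}\mid I_0,\cE]\le4/\alpha
\]
fails with probability at most $1/4$, the first by Bayes' rule and the second by Markov's inequality. So with probability at least $\alpha/2$, both hold and $V=R\cap I_0$. Fix such an $I_0$. The retained draws then have law $\pr'=\pr(\cdot\mid I_0,\cE)$.

Call $j\notin I_0$ \emph{rare} if $\pr'(j\in I_1)<p/2$. Under $\pr'$, the law of $I_1$ has density at most $4/\alpha$ with respect to a product measure, and hence relative entropy at most $\Lambda$. This relative entropy is at least the sum of those of the marginals. A rare coordinate contributes at least $(p'/2)^2/(2p')\ge p/8$. Thus at most $8\Lambda/p$ coordinates are rare.

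Call $j$ \emph{unreliable} if $\pr'(j\in F)>p/8$. By Jensen's inequality, $|F|$ has mean at most $\log_2(4/\alpha)$ under $\pr'$. Thus at most $12\Lambda/p$ coordinates are unreliable.

For any other $j\notin I_0$, a retained draw casts a correct vote with probability at least $3p/8$, and a wrong vote with probability at most $p/8$. The expected margin per draw is at least $\alpha p/16$. By Hoeffding's inequality, $O((\alpha p)^{-2}\log d)$ draws make all these majorities correct with probability at least $1/2$.
\end{proof}

\subsection{Combining the Stages}
Assume that Lemma~\ref{lem:poly} holds at all $L\le d$ stages, and that any two distinct parities disagree on more than $2/5$ of the dense inputs. By Hoeffding's inequality and a union bound, this has probability at least $0.998$ for a suitable $m=d^{O(D)}$. Fix any labels chosen by the adversary. Each stage contains at most $\eta Lm$ wrong labels, so $\hE[y\chi_S]\ge\epsilon$ there.

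Consider stage $l$ of a run and let $R=S\triangle S_{l-1}$, so that $\hE[y'\chi_R]=\hE[y\chi_S]\ge\epsilon$. Suppose that $p_l|R|\le\lambda$. This is true for $l=1$, since $p_1k=\kappa/2$. By Lemmas~\ref{lem:poly}--\ref{lem:decode}, with probability at least $\alpha/4$,
\[
p_{l+1}\,|S\triangle S_l|\le20\Lambda\,p_{l+1}/p_l=\lambda .
\]
As $p_{L+1}=1/2$, a run ends with $|S\triangle S_L|\le2\lambda$ with probability at least $(\alpha/4)^L$. All runs fail with probability at most $e^{-5}<0.007$. Otherwise $S$ is a candidate. It disagrees with at most $1/5$ of the dense labels and every other parity disagrees with more, so $S$ is returned. The number of runs is $O(e^{\Lambda L})\le d^{O(\Lambda)}$, and each takes time $d^{O(D)}$, where $D=O(\kappa\log(2/\epsilon))$.

For the cost, an oblivious adversary leaves $\E[y\chi_S]\ge\epsilon$ at each stage. Using $d^{O(D)}$ queries of tolerance $d^{-O(D)}$, estimate the vector $(\E[y'\phi_U])_{|U|\le D}$ within $\epsilon/4$ in Euclidean norm. Bessel's inequality and~\eqref{eq:tail} give $\|g\|\le5/4$ and $\langle g,\chi_R\rangle\ge\epsilon-\epsilon/4-\epsilon/4$, so~\eqref{eq:g} holds. One dense query per candidate then separates error at most $1/5$ from error at least $3/10$. \qed

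\section{Proof of Theorem~\ref{thm:gd}}\label{app:gd}
Suppose that $w$ is the indicator of a set $S'$, so that $\NN=\chi_{S'}$. Let $R=S\triangle S'$ and $\Gamma_j=\hE[y\,\chi_{S'}(x)\one(x_j=-1)]$. The $j$-th partial derivative of the batch loss is $2\Gamma_j$ if $j\notin S'$, and $-2\Gamma_j$ if $j\in S'$. A sign step therefore switches exactly the coordinates with $\Gamma_j<0$. Put $s_j=-1$ for $j\in R$ and $s_j=1$ otherwise. If $s_j\Gamma_j>0$, coordinate $j$ is correct after the step.

At stage $l$ let $t=2^{L-l}$, so that $p=1/(16t)$. We show that if $|R|\le t$ before the step, then at most $\lfloor t/2\rfloor$ coordinates are wrong after it. This proves the theorem, since $t\ge k$ at the first stage and $t=1$ at the last.

Fix $R$ with $|R|\le t$, and a set $W$ of size $\lfloor t/2\rfloor+1\le t$. Let $X$ count the $-1$ bits of $x$ in $W$. Let $Y$ indicate that $x$ has exactly one $-1$ bit in $R\cup W$ and that this bit lies in $W$. Then $\E X=p|W|\in[\frac1{32},\frac1{16}]$ and $\E Y\ge p|W|(1-2tp)=\frac78\E X$. Hence $\E[2Y-X]\ge\frac3{128}$. Since $X$ is binomial with bounded mean, Bernstein's inequality gives
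\[
\hE[2Y-X]>\tfrac1{50}
\]
except with probability $2e^{-cm}$, for an absolute $c>0$. There are $d^{O(k)}$ choices of $(l,R,W)$, so this holds for all of them with probability at least $0.99$.

Every example contributes at least $-X$ to $m\sum_{j\in W}s_j\Gamma_j$. A correctly labeled example with $Y=1$ contributes $1=2Y-X$. At most $m/100$ labels in the stage are wrong, so
\[
\sum_{j\in W}s_j\Gamma_j\ge\hE[2Y-X]-\tfrac2{100}>0 .
\]
Thus every such $W$ contains a coordinate that is correct after the step. \qed

\section{Proof of Theorem~\ref{thm:neg}}\label{app:neg}
\subsection{Proof Setup}
Group the coordinates into $n=\lfloor d/2\rfloor$ pairs. For a set $R$ of pairs, $\chi_R$ denotes the product of their \emph{first} coordinates. A pair is \emph{split} if its two bits differ, and $\Sp(x)$ is the set of split pairs. A \emph{swap} exchanges the two bits of a pair. Swaps preserve $\Sp(x)$, $H(x)$ and every exchangeable distribution. Let $v(x)=\min\{H(x),d-H(x)\}/d$ be the fraction of minority bits.

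\begin{lemma}\label{lem:hide}
Let $R$ be a uniformly random $t$-subset of a fixed set of $n_0$ pairs. For each $R$, let $F_R:\{\pm1\}^d\to[-1,1]$ be invariant under swaps and vanish unless $|R\cap\Sp(x)|\ge r$. For every exchangeable law of $x$ and every $h:\{\pm1\}^d\to[-1,1]$,
\[
\E_R\big|\E_x[h\,\chi_RF_R]\big|\le(t/n_0)^{r/2}.
\]
\end{lemma}
\begin{proof}
Condition on the orbit of $x$ under swaps. This fixes $\Sp=\Sp(x)$ and every $F_R$. The first bits $o$ of the split pairs are uniform and determine $x$, and $\chi_R(x)=\pm\chi_{R\cap\Sp}(o)$ with a sign that is constant on the orbit. Let $\hat h$ be the Fourier transform of $h$ as a function of $o$. The conditional expectation is at most $|\hat h(R\cap\Sp)|\,\one(|R\cap\Sp|\ge r)$ in absolute value. By Parseval's identity, its second moment over $R$ is at most
\[
\sum_{|U|\ge r}\hat h(U)^2\,\pr(U\subseteq R)\le(t/n_0)^r .
\]
Apply Cauchy--Schwarz and average over orbits.
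\end{proof}

\begin{lemma}\label{lem:block}
Let $x$ be exchangeable. Given $H(x)$, a fixed block of $b$ pairs contains no split pair with probability at most $3e^{-bv/8}$.
\end{lemma}
\begin{proof}
Let $X$ count the minority bits among the $b$ first coordinates of the block. It is hypergeometric with mean $bv\le b/2$. Chernoff bounds apply to sampling without replacement~\cite{Hoe63}, so $\pr(X\le bv/2)\le e^{-bv/8}$ and $\pr(X\ge3b/4)\le e^{-b/8}$. Given the first coordinates, the second coordinates are exchangeable. They therefore copy the first ones with probability at most $1/\binom bX\le2^{-\min\{X,b-X\}}$. Outside the two tail events, this is at most $2^{-bv/2}\le e^{-bv/8}$.
\end{proof}

\subsection{Choosing the Scale}
Take $J\ge1$, and let $z=z_J$ and $r=r_J\ge1$ be as in~\eqref{eq:r}. In particular $M\ge2$. The adversary's error probability at a given weight will be bounded by
\[
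c_b(x)=\min\big\{2rb\,v(x),\ \tfrac12,\ 3Je^{-bv(x)/8}\big\}.
\]

\begin{lemma}\label{lem:scale}
Under (i) or (ii), there is a positive even integer $b$ with $2rb\le k/8$ and $\E_{\cQ}\,c_b\le\eta$.
\end{lemma}
\begin{proof}
Consider $b_i=zM^i$ for $i=0,\dots,L$. Each is even, and $2rb_i\le\beta M^{L+1}/4\le k/8$.

For (i), fix $x$. The $j$-th smallest index with $b_iv>z$ has $b_iv\ge jz$. These indices contribute at most $\sum_{j\ge1}3Je^{-jz/8}\le\beta/2$ to $\sum_ic_{b_i}(x)$. The largest index with $b_iv\le z$ contributes at most $1/2$. The smaller indices contribute at most $2rz\sum_{j\ge1}M^{-j}\le4rz/M\le\beta/2$. Hence $\sum_ic_{b_i}(x)\le\frac12+\beta$. Averaging over $\cQ$, some $i$ has $\E_\cQ\,c_{b_i}\le(\frac12+\beta)/(L+1)$.

For (ii), consider a stage with flip probability $p$. By symmetry assume $p\le1/2$. Then $\E v\le p$. For $0\le\theta\le1$, both $\E e^{-\theta H}$ and $\E e^{-\theta(d-H)}$ are at most $e^{-dp\theta/2}$. Taking $\theta=b/(8d)$ gives
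\begin{equation}\label{eq:product}
\E\,c_b\le\min\{2rbp,\ 6Je^{-bp/16}\}.
\end{equation}
This is at most $\beta$ unless $z/M<bp\le z$. So each stage rules out at most one of the $L+1$ values $b_i$, and some value suits all stages.
\end{proof}

\subsection{The Adversary}
Take $J=1$ and $r=r_1$. The theorem is trivial if $r=0$, so assume $r\ge1$. Let $b$ be given by Lemma~\ref{lem:scale} and put $t=2rb$. The target is $\chi_R$, for a uniformly random set $R$ of $t$ pairs. Note that $t/n\le k/(3d)$, and let $\gamma=(k/(3d))^{r/2}$. Dense labels are correct. An easy input gets the label
\begin{equation}\label{eq:rule}
y=\begin{cases}
+1&\text{if }tv(x)\le1/2,\\
\chi_R(x)&\text{if }tv(x)>1/2\text{ and }|R\cap\Sp(x)|\ge r,\\
\text{a fair coin}&\text{otherwise.}
\end{cases}
\end{equation}

\paragraph{Bounding the Corruption.}
Fix $R$ and condition on $H(x)$. Suppose that $tv\le1/2$. Since $t$ is even, $\chi_R(x)=1$ unless one of its $t$ coordinates is a minority bit. The label is thus wrong with probability at most $tv=c_b(x)$.

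Suppose that $tv>1/2$, and cut $R$ into $2r$ blocks of $b$ pairs. If $|R\cap\Sp(x)|<r$, more than half of the blocks have no split pair. By Lemma~\ref{lem:block} and Markov's inequality, this has probability at most $6e^{-bv/8}$. The coin is wrong half of the time, so the error probability is again at most $c_b(x)$. By Lemma~\ref{lem:scale}, the adversary has rate $\eta$ for every $R$.

\paragraph{Answering the Queries.}
Define \emph{reference labels}, which do not depend on $R$: they are $+1$ on easy inputs with $tv\le1/2$, and fair coins on all other inputs. Write a query as $h_0(x)+yh_1(x)$, where $|h_1|\le1$. On an easy component, its true and reference means differ by $\E_x[h_1\chi_RF_R]$, where $F_R$ indicates the second case of~\eqref{eq:rule}. By Lemma~\ref{lem:hide}, the absolute difference has mean at most $\gamma$ over $R$. On the dense component, Parseval's identity gives the same bound:
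\begin{equation}\label{eq:dense}
\E_R\big|\E_{\cD_u}[h_1\chi_R]\big|\le\tbinom nt^{-1/2}\le(t/n)^{t/2}\le\gamma .
\end{equation}

Run the algorithm on the reference means. Its $N$ queries and its hypothesis are then independent of $R$. By Markov's inequality, some answer is off by more than $1/N$ with probability at most $N^2\gamma$. By~\eqref{eq:dense}, the hypothesis has accuracy $2/3$ with probability at most $3\gamma$. Against an oracle that gives the reference answer whenever it is valid, the success probability is therefore at most $4N^2\gamma$. Success probability $2/3$ forces $N\ge\frac13\gamma^{-1/2}$. \qed

\paragraph{Proof of Corollary~\ref{cor:sgd}.}
Now apply~\eqref{eq:rule} and its reference labels to the dense inputs as well. Since $b\ge z_1$, the bound~\eqref{eq:product} can be sharpened for uniform inputs: each pair is split independently with probability $1/2$, so by Hoeffding's inequality the first and third cases of~\eqref{eq:rule} have total probability at most $2e^{-d/8}+e^{-t/8}<1/5$. The adversary is thus admissible. Lemma~\ref{lem:hide} applies to every component restricted to any set of weights, because such a restriction is exchangeable.

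Compare training with a reference process that uses the population clipped gradient under the reference labels, with the same noise law. This process is independent of $R$. At a reference iterate, each coordinate of the true batch gradient differs from the reference gradient by at most $A(\gamma+B^{-1/2})$ in expectation. Two noise cubes whose centers differ by a vector $u$ are at total variation distance at most $\|u\|_1/(2\tau)$. So the processes can be coupled to agree for $T$ steps, except with probability $TPA(\gamma+B^{-1/2})/(2\tau)$. By~\eqref{eq:dense}, the reference network has expected accuracy at most $\frac12+\gamma$. \qed

\paragraph{Constant Bias.}
The proof of Theorem~\ref{thm:neg} uses only that $2rb\le k/8$ and $\E_\cQ\,c_b\le\eta$. If $\cQ=\cD_\mu$ with $\mu$ and $\eta$ constant, \eqref{eq:product} allows a constant $b$ and $r=\lfloor k/(16b)\rfloor$. The cost is then $(3d/k)^{\Omega(k)}$.

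\section{Proof of Theorem~\ref{thm:lpn}}\label{app:lpn}
Apply Lemma~\ref{lem:scale} with $J=M$ and rate $\eta-\nu$ to obtain $b$. Let $n'=\lfloor dr/k\rfloor$, and fix $n'$ disjoint blocks $K_1,\dots,K_{n'}$ of $b$ pairs. They exist because $n'b\le d/16$. We are given examples $(a,\tilde y)$, where $a\in\{\pm1\}^{n'}$ is uniform, $\tilde y$ is $\chi_s(a)$ flipped with probability $\nu$, and $|s|\le r$. We simulate examples for the target $\chi_R$ with $R=\bigcup_{i\in s}K_i$. Its degree is even and at most $rb\le k$, and it determines $s$.

For a dense example, take a fresh $(a,\tilde y)$ and draw $x$ uniformly subject to $\chi_{K_i}(x)=a_i$ for all $i$. Then $x$ is uniform, and $\tilde y$ is its label with independent noise $\nu$.

For an easy example, draw $x\sim\cQ$ with its tag, and act according to which term attains the minimum in $c_b(x)$.
\begin{itemize}
\item For the first term, output $(x,+1)$. Given $H(x)$, the label is wrong with probability at most $rbv$.
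\item For the second term, output $x$ with a fair coin.
\item For the third term, take a fresh $(a,\tilde y)$. In every block $K_i$ that has a split pair, swap the first such pair if this is needed to make $\chi_{K_i}(x)=a_i$. Output the new $x$ with the label $\tilde y$.
\end{itemize}
In the third case, each swap is an involution that preserves the law of $x$, flips $\chi_{K_i}$ and leaves the other blocks unchanged. The uniform bit $a_i$ chooses between two equally likely configurations, so the law of $x$ is unchanged. Moreover, $\chi_R(x)=\chi_s(a)$ unless some $K_i$ with $i\in s$ has no split pair. By Lemma~\ref{lem:block} and $r\le M$, the label is wrong with probability at most $\nu+3Me^{-bv/8}$.

The simulated examples are independent, and an easy label is wrong with probability at most $\nu+\E_\cQ\,c_b\le\eta$. They therefore come from an oblivious adversary of rate $\eta$, and the assumed algorithm recovers $s$. \qed

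\section{Proof of Theorem~\ref{thm:order}}\label{app:order}
Write $\Delta=\Delta(\sigma)$. Constants may depend on $L$ and $\eta$.

\paragraph{Upper Bound.}
Use only the stages in a subsequence that attains $\Delta$, and advance all runs in parallel. Consecutive flip probabilities have ratio at most $\kappa^\Delta$, and the first is at most $\kappa^\Delta/(2k)$. Appendix~\ref{app:pos} applies with $\lambda=20\Lambda\kappa^\Delta$ and gives cost $d^{O(\kappa^\Delta)}$.

\paragraph{The Adversary.}
Divide the pairs into $L+1$ zones of size $n_0=\lfloor n/(L+1)\rfloor$. Put $\beta=\eta/2$ and $r=\lfloor\beta\kappa^\Delta/8\rfloor$. For $i=0,\dots,L$, let $R_i$ be an independent uniform set of $t_i=\lfloor\beta k\kappa^{-i}\rfloor$ pairs in zone $i$. For large $k$ we have $\kappa\ge2$ and $t_i\ge1$. The target is $\chi_{R_0\cup\dots\cup R_L}$, of degree at most $2\beta k\le k$.

At stage $l\in\{1,\dots,L+1\}$, the label is $\chi_{R_0\cup\dots\cup R_{l-1}}(x)$ if $|R_i\cap\Sp(x)|\ge r$ for all $i\le l-\Delta$. Otherwise it is a fair coin.

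Omitting the sets $R_i$ with $i\ge l$ changes the label with probability at most $p_l\sum_{i\ge l}t_i\le\beta$, and nothing is omitted at the dense stage. Pairs are split independently with probability at least $p_l$. For $i\le l-\Delta$, the count $|R_i\cap\Sp(x)|$ is thus binomial with mean at least $t_ip_l\ge\beta\kappa^\Delta/4\ge2r$. So the coin is used with probability at most $(L+1)e^{-r/4}$. For large $k$, the error probability is at most $\eta$ at each easy stage and at most $1/5$ at the dense stage.

\paragraph{Answering the Queries.}
Keep a counter $j$, initially $0$. Treat a phase at stage $l$ as follows.
\begin{itemize}
\item If $l<j+\Delta$, replace $j$ by $\max\{j,l\}$ and answer exactly. These answers depend only on $R_0,\dots,R_{l-1}$.
\item If $l\ge j+\Delta$, answer as if all labels were fair coins.
\end{itemize}
The counter is determined by $\sigma$. Its successive nonzero values form an increasing subsequence of $\sigma$ with all jumps smaller than $\Delta$, so it never reaches $L+1$. At every moment, the answers given so far depend only on $R_0,\dots,R_{j-1}$ and the algorithm's randomness.

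Consider a query $h_0+yh_1$ in a phase of the second kind. Condition on the algorithm's randomness and on all $R_i$ with $i\ne j$, which fixes the query. Since $j\le l-\Delta$, the error of the answer has the form $\E_x[h\,\chi_{R_j}F_{R_j}]$. Here $h$ is $h_1$ times the parity of the other sets among $R_0,\dots,R_{l-1}$, and $F_{R_j}$ indicates that the coin is not used. By Lemma~\ref{lem:hide}, the absolute error has mean at most
\[
\gamma=(k/n_0)^{r/2}=d^{-\Omega(\kappa^\Delta)} .
\]
All $N$ answers are therefore valid except with probability $N^2\gamma$.

The final hypothesis of this run is independent of $R_L$, which takes at least $n_0$ equally likely values. By Parseval's identity, it has accuracy $2/3$ with probability at most $3n_0^{-1/2}$. Success thus requires $N^2\gamma+3n_0^{-1/2}\ge2/3$, which gives $N=d^{\Omega(\kappa^\Delta)}$. \qed

\end{document}
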